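\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\low}{\mathrm{low}}

\title{Almost Every Solution of Meta-Sequential Prediction Is Equivariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-sequential prediction (MSP) encodes each frame of a constant-velocity sequence as an $a\times m$ matrix and predicts the third frame linearly from the first two. Its loss never compares two sequences. Yet Miyato, Koyama and Fukumizu found that the trained encoder represents a given motion by the same matrix for all objects, and they asked why. In this study we answer their question for encoders built from a finite-dimensional space of analytic features that is stable under the hidden group, such as the polynomials of a given degree under an unknown linear action. We prove that the non-equivariant solutions have codimension at least $m-a$ among the solutions, however large the feature space is. Thus almost every solution is fully equivariant when $m>a$, and this fails for $m=a$. The result holds for tori, and for all compact groups among the solutions that are consistent within each orbit. For tori we also show that, for large enough $m$, the Gibbs distribution at inverse temperature $\beta$ is far from equivariant with probability at most $\beta^{-(m-a)/2+o(1)}$. As $m$ and then $\beta$ tend to infinity, its transitions become orthogonal and, under a condition on the spectrum of the data, disentangled.
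\end{abstract}

\section{Introduction}

Models that respect the symmetry of their data generalize well, but the symmetry is often unknown and has to be learned. The hard part is to recognize that two \emph{different} objects underwent the \emph{same} transformation. Existing guarantees usually obtain this information from supervision, either as the identity of the transformation \cite{nft,ahuja} or as a collection of examples known to share it \cite{ebc}.

Meta-sequential prediction (MSP) \cite{msp} has no such supervision. It receives triples $(x,gx,g^2x)$ with unknown $g$ and encodes each frame as an $a\times m$ matrix. It then fits an $a\times a$ transition to the first two frames and is scored on the third. The theory of \cite{msp} shows that, for a torus, the transition is constant along each orbit, and that the transitions on different orbits agree up to a change of basis. No argument from zero loss alone can remove this change of basis, because multiplying the encoder by a different invertible matrix on each orbit preserves zero loss. In the experiments, which use $a=16$ and $m=256$, the bases nevertheless agree. The transitions also become nearly orthogonal, and their blocks correspond to separate factors of variation. How full equivariance comes about is the first open question of \cite[Section 5]{msp}.

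This paper shows that the cause can be found in the shape of the latent matrix. All $m$ columns of the encoder have to obey the same transition. Suppose that the transition is allowed to vary from orbit to orbit. We prove that each column then loses some number $c\ge1$ of degrees of freedom, while the transition gains at most $ac$. The net loss is at least $(m-a)c$. Consequently, as soon as $m>a$, almost every solution is fully equivariant (Theorem~\ref{thm:dim}). This threshold is sharp. It does not depend on the group, on the dimension of the data, or on the number of features.

We then show that training with noise detects this difference in size. The Gibbs distribution of the prediction loss concentrates on equivariant encoders at the rate $\beta^{-(m-a)/2+o(1)}$, also on a finite training set (Theorem~\ref{thm:gibbs}). For large $m$ it selects orthogonal transitions, and their irreducible components maximize an explicit count of features (Theorem~\ref{thm:wide}). Under a condition on the spectrum of the data, the unique maximizer is the disentangled representation (Corollary~\ref{cor:dis}). One mechanism therefore produces all three observations of \cite{msp}, although the objective has no term for any of them.

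\section{Related works}

The closest work is \cite{msp}, whose Propositions 3.1 and 3.2 are our starting point. The neural Fourier transform \cite{nft} relates the existence of equivariant encoders to invariant kernels. It also describes which frequencies are kept by the best \emph{equivariant} autoencoder of a given size. It does not show that unsupervised training leads to an equivariant one. Schmidt et al.\ \cite{ebc} prove identifiability when several pairs are known to share a transformation, and Ahuja et al.\ \cite{ahuja} derive it from knowledge of the latent mechanisms. Mitchel et al.\ \cite{niso} make the transitions orthogonal by construction. We differ from these works in that nothing in our loss links two orbits or asks for orthogonality.

\paragraph{Emergence of symmetry and disentanglement}
Infinite ensembles trained with data augmentation are equivariant \cite{gerken}, and the marginal likelihood can be used to choose among invariances \cite{wilk}. Both results concern supervised prediction. The principle that a posterior favors the minima with the smallest real log canonical threshold comes from singular learning theory \cite{watanabe}. Our contribution is to show that, for MSP, those minima are equivariant. We understand disentanglement in the group-theoretic sense of \cite{cohen,higgins}. Some assumption on the data is unavoidable here (compare \cite{locatello}), since a torus has no preferred splitting into circles.

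\paragraph{Matrices of bounded rank}
We reduce our problem to matrices of functions whose rank is bounded at every point. Matrices of \emph{linear} forms with this property are a classical subject \cite{flanders,eh}. Chan and Ilten \cite{chan} study the components of their parameter spaces. They determine all components for forms in two variables, and their formula gives the gap $m-a$ in that case. We need a bound on all components for an arbitrary space of functions, and also on their jet schemes, which were studied for constant matrices in \cite{kosir,yuen}. Our main tool, Lemma~\ref{lem:product}, is a matrix version of the inequality $\dim AB\ge\dim A+\dim B-1$, known as Hopf's lemma or as a case of the linear Kneser theorem \cite{hlx}. The idea of bounding a tangent space by such an inequality comes from the proof of Martens' theorem \cite{acgh}. We pass from jets to volumes with a theorem of Musta\c{t}\u{a} \cite{mustata}.

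\section{Full equivariance from stationary time sequences}\label{sec:theory}

We first describe the setting and then state the results. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Dataset structure}
Let $\X$ be a compact connected real-analytic submanifold of a Euclidean space, possibly with boundary. A compact group $\G$ acts continuously on $\X$ and preserves a probability measure $\mu$ with positive density. A training sequence is $(x,gx,g^2x)$, where $x\sim\mu$ and $g$ is Haar distributed. Different orbits play the role of different objects.

\paragraph{Encoders}
Fix a finite-dimensional space $U$ of real-analytic functions on $\X$. We assume that $U$ is \emph{stable}: if $f\in U$ and $g\in\G$, then $x\mapsto f(gx)$ belongs to $U$. The learner does not need to know $\G$ to meet this assumption. The polynomials of degree at most $k$ are stable under every linear action. The leading eigenspaces of an analytic radial or dot-product kernel are stable under every orthogonal action.

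An \emph{encoder} is an element $\Phi\in U^{a\times m}$ that has rank $a$ at some point. It then has rank $a$ on an open dense set $\X_\Phi$ of full measure. The least-squares transition and the latent prediction loss of MSP are
\begin{equation}\label{eq:loss}
M^*(g,x)=\Phi(gx)\Phi(x)^\dagger,\qquad
\cL(\Phi)=\mathbb{E}_{g,x}\,\big\|\Phi(g^2x)-M^*(g,x)\Phi(gx)\big\|_F^2 .
\end{equation}
We call $\Phi$ a \emph{solution} if $\cL(\Phi)=0$. We call it \emph{homogeneous} if for every $x\in\X_\Phi$ there is a representation $\rho_x:\G\to GL(a,\R)$ with
\[
\Phi(gx)=\rho_x(g)\Phi(x)\quad\text{for all }g\in\G .
\]
This is the intra-orbital homogeneity of \cite{msp}. It gives $M^*(g,hx)=\rho_x(g)$, so a homogeneous encoder is a solution. If moreover $\rho_x$ does not depend on $x$, then $\Phi$ is \emph{fully equivariant}. The next statement is the theory of \cite{msp} adapted to our setting.

\begin{proposition}\label{prop:known}
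If $\G$ is a torus, every solution is homogeneous. For any compact $\G$, the representations $\rho_x$ of a homogeneous solution are all similar.
\end{proposition}

We call their similarity class the \emph{type} of the solution.

\subsection{Counting the solutions}

For a representation $\rho:\G\to GL(a,\R)$, the columns that transform by $\rho$ form the vector space
\[
H_\rho=\{\phi\in U^a:\ \phi(gx)=\rho(g)\phi(x)\text{ for all }g,x\}.
\]
Let $n_\pi$ be the multiplicity in $\rho$ of the complex irreducible representation $\pi$, and put
\[
k_\rho=\dim H_\rho,\qquad D_\rho=m\,k_\rho+a^2-\sum\nolimits_\pi n_\pi^2 .
\]

\begin{theorem}\label{thm:dim}
Let $\G$ be a compact group, let $m\ge a$, and suppose that a homogeneous solution of type $\rho$ exists.
\begin{enumerate}
\item[(i)] The fully equivariant solutions of type $\rho$ form a nonempty manifold of dimension $D_\rho$.
\item[(ii)] The other homogeneous solutions of type $\rho$ lie in a real algebraic set of dimension at most $D_\rho-(m-a)$.
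\end{enumerate}
In particular, if $m>a$, almost every homogeneous solution of type $\rho$, with respect to $D_\rho$-dimensional Hausdorff measure, is fully equivariant. For a torus, this covers all solutions.
\end{theorem}

It is fairly easy to see that a non-constant $\rho_x$ leaves fewer admissible columns. This alone gives a threshold on $m$ that grows with $\dim U$, which is useless for a large model. The main content of the theorem is that each lost dimension buys at most $a$ new parameters for $\rho_x$, whatever $U$ is.

\subsection{Training with noise selects the equivariant solutions}

For the rest of Section~\ref{sec:theory}, $\G$ is a torus. The latent loss \eqref{eq:loss} can be made small by collapsing the encoder. In MSP the decoder prevents this. We model its effect by restricting the encoder to the compact set
\[
\Omega_\kappa=\big\{\Phi:\ \|\Phi\|\le1/\kappa,\quad \sigma_{\min}(\Phi(x))\ge\kappa,\quad \|\Phi(x)-\Phi(y)\|_F\ge\kappa\|x-y\|\ \text{ for all }x,y\big\}.
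\]
Here $\|\Phi\|^2=\sum_{i,j}\|\Phi_{ij}\|_U^2$ for a $\G$-invariant inner product on $U$. In the kernel examples above, the RKHS norm is such a norm.

We call a type $\rho$ \emph{decodable} if the matrix $\Phi_\rho$ whose columns are a basis of $H_\rho$ has rank $a$ everywhere and has a Lipschitz inverse on its image. The type of every solution in $\Omega_\kappa$ is decodable (Lemma~\ref{lem:decodable}). We assume that at least one decodable type exists. The Gibbs distribution is
\[
\nu_{m,\beta}(d\Phi)\ \propto\ \mathbf 1_{\Omega_\kappa}(\Phi)\,\exp\Big(-\frac m2\big(\beta\cL(\Phi)+\|\Phi\|^2\big)\Big)\,d\Phi .
\]
It is the posterior under independent Gaussian weights, and it is the equilibrium law of Langevin training with weight decay inside $\Omega_\kappa$. Following \cite{msp}, we measure equivariance by transferring a transition from one sequence to another:
\[
\cL_{\rm equiv}(\Phi)=\mathbb{E}_{g,x,x'}\,\big\|\Phi(gx')-M^*(g,x)\Phi(x')\big\|_F^2 .
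\]

\begin{theorem}\label{thm:gibbs}
Let $m\ge2a$ and $m\ge a+2\dim\X$, and let $\kappa$ be small enough. For every $\delta>0$,
\[
\nu_{m,\beta}\big(\cL_{\rm equiv}\ge\delta\big)\le\beta^{-(m-a)/2+o(1)}\qquad(\beta\to\infty).
\]
Almost surely, the same holds when $\cL$ is replaced by its empirical version on $N\ge N_0(U,a)$ independent sequences, with $(g,x)$ drawn from any distribution that has a density.
\end{theorem}

Theorem~\ref{thm:dim} does not imply this, because a singular set of small dimension can be surrounded by a large region of low loss. We exclude this by extending the dimension count to all orders of approximation. The condition $m\ge a+2\dim\X$ serves only to place equivariant solutions inside $\Omega_\kappa$. The latent shape used in \cite{msp} satisfies both conditions whenever $\dim\X\le120$.

\subsection{Orthogonality and irreducible decomposition of the transitions}

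When $m$ is large we can also say which representation is learned. Identify the characters of $\G=(\R/2\pi\mathbb Z)^s$ with $\mathbb Z^s$. Let $w_\chi$ be the dimension of the space of features of frequency $\chi$,
\[
W_\chi=\{f\in U\otimes\C:\ f(gx)=\chi(g)f(x)\}.
\]
Then $k_\rho=\sum_\chi n_\chi w_\chi$. Let $\mathcal R$ be the set of \emph{orthogonal} representations $\G\to O(a)$ whose type maximizes $k_\rho$ among the decodable types.

\begin{theorem}\label{thm:wide}
Let $\kappa$ be small enough. For every $\delta>0$ and every sufficiently large $\beta$,
\[
\nu_{m,\beta}\Big(\inf_{\rho\in\mathcal R}\ \sup_{g,x}\|M^*(g,x)-\rho(g)\|_F\ge\delta\Big)
\]
tends to zero exponentially fast as $m\to\infty$.
\end{theorem}

For $a\ge2s$, the \emph{disentangled} representation is
\[
\rho_{\rm dis}(\theta_1,\dots,\theta_s)=\mathrm{Rot}(\theta_1)\oplus\cdots\oplus\mathrm{Rot}(\theta_s)\oplus I_{a-2s},
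\]
where $\mathrm{Rot}(\theta)$ is the rotation of the plane by $\theta$. Each of its nontrivial blocks responds to one factor only. Write $e_1,\dots,e_s$ for the standard basis of $\mathbb Z^s$.

\begin{corollary}\label{cor:dis}
Suppose that the action is faithful, that $\rho_{\rm dis}$ is decodable, and that
\begin{equation}\label{eq:decay}
w_0>w_{e_i}>w_\chi\qquad\text{for all $i$ and all $\chi\ne\pm e_i$ with $\chi_i\neq0$}.
\end{equation}
Then $\mathcal R$ consists of the orthogonal representations similar to $\rho_{\rm dis}$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{The threshold $m>a$ is sharp}
Let $\X=S^1\times[0,1]$ with coordinates $(z,y)$, and let $\G=S^1$ rotate $z$. Fix a set $J=-J$ of $a\ge2$ integers. Let $U$ consist of the real functions in the span of $z^j$ and $yz^j$, $j\in J$. Consider
\[
\Phi(z,y)=\sum\nolimits_{j\in J}z^j\,u_j(y)\,v_j(y)^{\rm T},\qquad u_j(y)\in\C^a,\quad v_j(y)\in\C^m,
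\]
where the terms for $j$ and $-j$ are complex conjugates. For each $j$ there are two options. Either $u_j$ is constant and $v_j$ is affine, which gives $a+2m-1$ parameters, or $u_j$ is affine and $v_j$ is constant, which gives $2a+m-1$. For generic parameters, $\Phi$ is a solution whose transitions have the eigenvectors $u_j(y)$.

If the second option is used for $c\ge1$ indices, we obtain a family of non-equivariant solutions of dimension $D_\rho-(m-a)c$. For $m=a$, these solutions therefore have positive measure. For odd $a$ we can use the second option for $j=0$ alone, which gives equality in Theorem~\ref{thm:dim}(ii) for every $m\ge a$.

\subsection{Orthogonality does not imply equivariance}
It is suggested in \cite{msp} that full equivariance might follow from the orthogonality of $M^*$. Let $\X=S^1\times S^1$, with $\G=S^1$ shifting the first angle. Let $R_1$ and $R_3$ be the rotations of $\R^3$ about the first and third axes. The encoder $\Phi(\theta,y)=R_1(y)R_3(\theta)\,[\,I_3\ \ 0\,]$ is an embedding and a solution. Its transitions $R_1(y)R_3(g)R_1(-y)$ are orthogonal, but they depend on $y$. In our account, orthogonality and equivariance have a common cause.

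\subsection{Translated images}
Let an image be a real trigonometric polynomial on $(\R/2\pi\mathbb Z)^s$, $s\ge2$, with frequencies in $\{-B,\dots,B\}^s$, $B\ge1$. The torus acts by translation. Let $\X$ be an invariant submanifold as in Section~\ref{sec:theory}, with nonempty interior, on which no Fourier coefficient $\hat x(\omega)$ vanishes. Let $U$ be the polynomials of degree at most two. With $b=2B+1$, counting monomials in the $\hat x(\omega)$ gives
\[
w_0=\tfrac12(b^s+1)+2,\qquad w_{\pm e_i}=\tfrac12b^{s-1}(b-1)+1,\qquad w_\chi\le\tfrac12\big(b^{s-2}(b-1)^2+1\big)+1
\]
for all other $\chi$. Hence \eqref{eq:decay} holds. The features $\hat x(0)\in W_0$ and $\hat x(\omega+e_i)\overline{\hat x(\omega)}\in W_{e_i}$ never vanish, and they determine $x$ by successive divisions. So $\rho_{\rm dis}$ is decodable for every $a>2s$. In the limit of Theorem~\ref{thm:wide}, MSP therefore learns exactly one rotation block for each axis of translation.

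\section{Discussion \& Limitations}

\paragraph{Which assumptions are needed?}
The stability of $U$ cannot simply be dropped. On $S^1\times[1,2]$, the encoder $\mathrm{diag}(1,y)\,\mathrm{Rot}(\theta)\,\mathrm{diag}(1,y^2)$ is a solution. The span of its four entries contains no nonzero stable subspace, so it supports no equivariant encoder.

For non-commutative groups, homogeneity cannot be dropped from Theorem~\ref{thm:dim} either. Let $\X=\G=SO(3)$, let $a=3$, and let $U$ be spanned by the matrix entries. The encoders $x\mapsto Ax^{-1}Z$ are non-homogeneous solutions, and their family is as large as that of the equivariant encoders $x\mapsto AxZ$.

\paragraph{Towards trained networks}
Our results concern a fixed feature space and a connected data manifold, whereas the networks of \cite{msp} learn their features. Like the theory of \cite{msp}, we score predictions in the latent space, and the decoder enters only through $\Omega_\kappa$. Theorems~\ref{thm:gibbs} and~\ref{thm:wide} describe equilibria. They say nothing about the time needed to reach them, and noiseless gradient descent can stop at a non-equivariant solution. Finally, we do not know whether the condition $m\ge2a$ in Theorem~\ref{thm:gibbs} can be lowered to $m>a$.

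\appendix
\section{Formal statements and proofs}\label{sec:proofs}

Since $\X$ is connected and the features are analytic, the $\C$-algebra generated by $U$ has no zero divisors. Let $K$ be its field of fractions, a finitely generated extension of $\C$. In Sections~\ref{sec:product} and~\ref{sec:rank}, $W\subset K^d$ is a $\C$-subspace of finite dimension $w\ge1$. We regard $\C^r\otimes W$ as the space of $r\times d$ matrices over $K$ with all rows in $W$. In these two sections, dimensions are over $\C$ unless marked otherwise.

\subsection{A product inequality}\label{sec:product}

\begin{lemma}\label{lem:product}
Let $H\subset K^{r\times d}$, $S\subset K^{q\times d}$ and $\Xi\subset K^{q\times r}$ be finite-dimensional $\C$-subspaces with $\Xi H\subset S$. Suppose that $H$ spans $K^{r\times d}$ over $K$, that $H\subset\C^r\otimes W$ with codimension $c$, and that $\C^q\otimes W\subset S$ with codimension $c'$. Then
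\[
\dim\Xi\le rq+\frac{rc'+qc}{d}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Taylor expansion along a generic curve.}
The field $K$ has a derivation $\partial$ whose constants are exactly $\C$. To construct one, take a transcendence basis $(z_i)$ and put $\partial z_i=\lambda_iz_i$, with the $\lambda_i\in\C$ linearly independent over $\mathbb Q$. If $f/f'$ is a constant, with $f,f'$ nonzero coprime polynomials, then $f$ and $f'$ are eigenvectors of $\partial$ with the same eigenvalue. Distinct monomials have distinct eigenvalues, so $f/f'\in\C$. The derivation extends to the finite extension $K$. The minimal polynomial of a constant of $K$ has constant coefficients, so that constant also lies in $\C$.

The map $Tf=\sum_j(\partial^jf)\,t^j/j!$ is a ring homomorphism $K\to K[[t]]$, and we apply it to matrices entrywise. The derivation $\mathcal D=d/dt-\partial$, in which $\partial$ acts on coefficients, annihilates every $Tf$.

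If matrices $h_i$ are independent over $\C$, then the $Th_i$ are independent over $K$. Otherwise take a shortest relation $\sum b_iTh_i=0$ with $b_1=1$. Applying $\mathcal D$ gives a shorter relation, so all $b_i$ lie in $\C$. Setting $t=0$ gives a contradiction.

\emph{Step 2: leading coefficients.}
For a finite-dimensional $\C$-space $L$ of matrices over $K$, consider the elements of the $K$-span of $TL$ that are divisible by $t^j$. Let $L_j$ be the $K$-space of their coefficients of $t^j$. Then $L_0$ is the $K$-span of $L$, and $\sum_j\dim_KL_j=\dim L$ by Step 1. The span of $TL$ is stable under $\mathcal D$, which sends $ht^j+\cdots$ to $jht^{j-1}+\cdots$. Therefore
\[
L_0\supset L_1\supset L_2\supset\cdots .
\]
Our hypotheses give $H_0=K^{r\times d}$, $H_j\subset K^r\otimes W_j$, $S_j\supset K^q\otimes W_j$, and $\Xi_lH_j\subset S_{j+l}$.

Choose a complete flag $0=V_0\subset\dots\subset V_d=K^d$ that includes every $W_j$. Define
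\[
H_j^i=\big(H_j\cap(K^r\otimes V_i)\big)\big/\big(H_j\cap(K^r\otimes V_{i-1})\big)\ \subset\ K^r\otimes(V_i/V_{i-1})\cong K^r,
\]
and define $S^i_j\subset K^q$ in the same way. These spaces decrease with $j$, and $\Xi_lH^i_j\subset S^i_{j+l}$. Let $w_i$ be the number of $j$ with $V_i\subset W_j$. Then $H_0^i=K^r$, $H^i_j=0$ for $j\ge w_i$, and $S^i_j=K^q$ for $j<w_i$.

\emph{Step 3: counting.}
Fix $i$. Choose bases $(u_\alpha)$ of $K^r$ and $(v_\gamma)$ of $K^q$, and integers $h_\alpha$ and $s_\gamma$, such that
\[
H^i_j=\operatorname{span}\{u_\alpha:h_\alpha>j\},\qquad S^i_j=\operatorname{span}\{v_\gamma:s_\gamma>j\}.
\]
By Step 2, $1\le h_\alpha\le w_i\le s_\gamma$. An element of $\Xi_l$ sends $u_\alpha$ into $S^i_{h_\alpha-1+l}$, so its $(\gamma,\alpha)$ entry vanishes unless $l\le s_\gamma-h_\alpha$. Hence
\[
\dim\Xi=\sum_l\dim_K\Xi_l\le\sum_{\alpha,\gamma}(s_\gamma-h_\alpha+1)=r\sum_j\dim_KS^i_j-q\sum_j\dim_KH^i_j+rq .
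\]
Summing over $i$ gives $d\dim\Xi\le r(qw+c')-q(rw-c)+drq$.
\end{proof}

\subsection{Matrices of bounded rank and their jets}\label{sec:rank}

Let $r\ge1$ and $q\ge0$ satisfy $r+q=ad$. Let $R=\C[\epsilon]/(\epsilon^n)$ with $n\ge1$, and write $L_R=L\otimes_\C R$. For $B\in K_R^{q\times r}$ put
\[
H(B)=\{h\in(\C^r\otimes W)_R:\ Bh\in(\C^q\otimes W)_R\},\qquad S(B)=(\C^q\otimes W)_R+B\,(\C^r\otimes W)_R .
\]
By rank--nullity there is an integer $c(B)\ge0$ with
\begin{equation}\label{eq:c}
\dim H(B)=nrw-c(B),\qquad\dim S(B)=nqw+c(B).
\end{equation}
For $n=1$ we have
\begin{equation}\label{eq:czero}
c(B)=0\iff B\in\C^{q\times r}.
\end{equation}
Indeed, if $c(B)=0$, then multiplication by each entry of $B$ preserves $W$. This multiplication has an eigenvector, so the entry lies in $\C$. The converse is clear.

We view $Y\in\big((\C^{ad}\otimes W)_R\big)^m$ as an $ad\times dm$ matrix over $K_R$ made of $m$ blocks side by side. Let $Y^{\up}$ be its first $r$ rows and $Y^{\low}$ its last $q$ rows. We use two Zariski-open conditions on the reduction of $Y$ modulo $\epsilon$:
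\begin{itemize}
\item $Y$ is \emph{regular} if the $m$ blocks of $Y^{\up}\bmod\epsilon$ span $K^{r\times d}$ over $K$;
\item $Y$ is \emph{twisted} if the rows of $Y\bmod\epsilon$ span a $\C$-space of dimension greater than $r$.
\end{itemize}
Let $J_n^0$ be the set of regular $Y$ whose $(r+1)$-minors all vanish in $K_R$. Let $J_n^1\subset J_n^0$ be the subset of twisted ones.

If $Y\in J_n^0$, then some $r$ columns of $Y^{\up}$ form a matrix $A$ that is invertible over $K_R$. Let $A'$ consist of the same columns of $Y^{\low}$. The vanishing of the minors says that
\begin{equation}\label{eq:B}
Y^{\low}=BY^{\up},\qquad B=A'A^{-1}.
\end{equation}
Such a $Y$ is twisted exactly when $B_0=B\bmod\epsilon$ is not a constant matrix.

\begin{proposition}\label{prop:jets}
Suppose that $m\ge2a$, or that $n=1$ and $m\ge a$. Then for $\tau\in\{0,1\}$,
\[
\dim J_n^\tau\le n\big(mrw+rq-\tau(m-a)\big).
\]
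\end{proposition}

\begin{proof}
\emph{Step 1: the tangent space.}
Take an irreducible component of $J^\tau_n$ with its reduced structure. On a dense open subset we can use one choice of columns in \eqref{eq:B}. There the graph $\{(h,Bh):h\in H(B)\}$ is the space of solutions $(h,h')$ of
\[
\det(A)\,h'=A'\operatorname{adj}(A)\,h .
\]
This is a finite linear system over $\C$ whose coefficients are polynomials in $Y$. On a smaller dense open subset, the component is smooth, $c=c(B)$ is constant, and these graphs form a vector bundle. Fix $Y$ in that subset.

For a tangent vector $\dot Y$, let $\dot B=(\dot A'-B\dot A)A^{-1}$ be the derivative of $B$. Let $\Xi$ be the image of the linear map $\dot Y\mapsto\dot B$. If $\dot B=0$, then $\dot Y^{\low}=B\dot Y^{\up}$, so $\dot Y$ is determined by $m$ elements of $H(B)$. The component therefore has dimension at most
\begin{equation}\label{eq:tangent}
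m(nrw-c)+\dim\Xi .
\end{equation}
Every $(h,Bh)$ with $h\in H(B)$ extends to a local section $(h,h')$ of the bundle. Differentiating $h'=Bh$ gives $\dot Bh=\dot h'-B\dot h\in S(B)$. Thus $\Xi H\subset S$, where $H=H(B)$ and $S=S(B)$.

\emph{Step 2: filtering by powers of $\epsilon$.}
For $L\in\{H,S,\Xi\}$ and $0\le i<n$, let $L^{(i)}$ be the $\C$-space of coefficients of $\epsilon^i$ in those elements of $L$ that are divisible by $\epsilon^i$. Then $\dim L=\sum_i\dim L^{(i)}$, and $\Xi^{(j)}H^{(i)}\subset S^{(i+j)}$ whenever $i+j<n$.

The space $H$ contains $\epsilon^i$ times each block of $Y^{\up}$. By regularity, each $H^{(i)}$ therefore spans $K^{r\times d}$. Directly from the definitions, $H^{(i)}\subset H(B_0)$ and $S^{(i)}\supset S(B_0)$. Write $\dim H^{(i)}=rw-c_i$ and $\dim S^{(i)}=qw+c_i'$. By \eqref{eq:c} and \eqref{eq:czero},
\[
c_i\ge\tau,\qquad c_i'\ge\tau,\qquad\sum\nolimits_ic_i=\sum\nolimits_ic_i'=c .
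\]
Lemma~\ref{lem:product} gives $\dim\Xi^{(j)}\le rq+(rc'_{i+j}+qc_i)/d$ whenever $i+j<n$.

\emph{Step 3: summing.}
For each $j$ take $i=\lfloor(n-1-j)/2\rfloor$, so that $i+j=\lfloor(n-1+j)/2\rfloor$. As $j$ runs from $0$ to $n-1$, each of $i$ and $i+j$ takes any given value at most $\theta=\min(n,2)$ times. Since $(r+q)/d=a$, we obtain
\[
\dim\Xi\le nrq+a\big(n\tau+\theta(c-n\tau)\big).
\]
Hence \eqref{eq:tangent} is at most
\[
n\big(mrw+rq-\tau(m-a)\big)-(m-\theta a)(c-n\tau).
\]
Both factors of the last product are nonnegative.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:known} and Theorem~\ref{thm:dim}}\label{sec:fourier}

For an irreducible unitary representation $\pi$ of $\G$ of dimension $d_\pi$, let
\[
W_\pi=\{f\in(U\otimes\C)^{d_\pi}:f(gx)=\pi(g)f(x)\},\qquad w_\pi=\dim W_\pi .
\]
Since $U$ is stable, its isotypic decomposition gives an isomorphism
\[
\bigoplus\nolimits_\pi\C^{a\times d_\pi}\otimes W_\pi\longrightarrow(U\otimes\C)^a,\qquad A\otimes f\mapsto Af .
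\]
Write $(\hat\phi_\pi)$ for the preimage of a column $\phi$. Applying this to all columns turns $\Phi$ into matrices $Y_\pi\in(\C^{ad_\pi}\otimes W_\pi)^m$ of size $ad_\pi\times d_\pi m$.

Given a representation $\rho_x$, let $E_\pi(x)\subset\C^{a\times d_\pi}$ be the space of matrices $A$ with $\rho_x(g)A=A\pi(g)$ for all $g$. The map $A\otimes v\mapsto Av$ is an isomorphism from $\bigoplus_\pi E_\pi(x)\otimes\C^{d_\pi}$ to $\C^a$. Consider also the map that sends $A\otimes v$ to the function $g\mapsto A\pi(g)v$. It is injective on $\bigoplus_\pi\C^{a\times d_\pi}\otimes\C^{d_\pi}$ by Schur orthogonality. It sends $(\hat\phi_\pi(x))$ to $g\mapsto\phi(gx)$, and it sends the isotypic components of $\phi(x)$ to $g\mapsto\rho_x(g)\phi(x)$. Therefore
\begin{equation}\label{eq:fourier}
\phi(gx)=\rho_x(g)\phi(x)\ \text{ for all }g\iff\hat\phi_\pi(x)\in E_\pi(x)\otimes\C^{d_\pi}\ \text{ for all }\pi ,
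\end{equation}
and in that case the $\hat\phi_\pi(x)$ are the isotypic components of $\phi(x)$. We use two consequences.
\begin{enumerate}
\item[(a)] For a fixed $\rho$ we have $H_\rho\otimes\C=\bigoplus_\pi E_\pi\otimes W_\pi$, so $k_\rho=\sum_\pi n_\pi w_\pi$.
\item[(b)] If $\Phi$ is homogeneous and $x\in\X_\Phi$, then the $m$ blocks of $Y_\pi(x)$ span $E_\pi(x)\otimes\C^{d_\pi}$, because the columns of $\Phi(x)$ span $\C^a$. In particular, the column space of $Y_\pi(x)$ is $E_\pi(x)$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Let $\G$ be a torus and let $\cL(\Phi)=0$. By continuity,
\begin{equation}\label{eq:three}
\Phi(g^2y)=M^*(g,y)\Phi(gy)\qquad\text{for all }g\in\G,\ y\in\X_\Phi .
\end{equation}
Fix $x\in\X_\Phi$. The minors of $\Phi(g^{-1}x)$ are trigonometric polynomials in $g$, so $y=g^{-1}x$ lies in $\X_\Phi$ for a dense set of $g$. For these $g$, \eqref{eq:three} puts the rows of $\Phi(gx)$ in the row space of $\Phi(x)$. By continuity, $\Phi(gx)=F(g)\Phi(x)$ for all $g$, where $F=M^*(\cdot,x)$.

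Taking $y=x$ in \eqref{eq:three} gives $F(g^2)=F(g)^2$. Every element of $\G$ is an iterated square of an element close to the identity, so $F$ is invertible everywhere. Hence $M^*(g,hx)=F(gh)F(h)^{-1}$, and \eqref{eq:three} says that this matrix is unchanged when $h$ is replaced by $gh$. If the powers of $g$ are dense, it therefore equals $F(g)$ for all $h$. Such $g$ are dense in $\G$, so $F$ is a representation.

Now let $\G$ be compact and $\Phi$ homogeneous. By (b), the multiplicity of $\pi$ in $\rho_x$ is $\operatorname{rank}Y_\pi(x)$. These ranks are all maximal on a dense open set, and $\sum_\pi d_\pi\operatorname{rank}Y_\pi(x)=a$ on $\X_\Phi$. So they are all maximal throughout $\X_\Phi$, and the multiplicities do not depend on $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\Phi$ be a homogeneous solution of type $\rho$, and let $x_0\in\X_\Phi$.

(i) By (b), evaluation at $x_0$ maps $W_\pi$ onto $\C^{d_\pi}$ whenever $n_\pi>0$. By (a), it maps $H_\rho$ onto $\R^a$. Since $m\ge a$, the encoders form a nonempty open subset of $H_\rho^m$. The conjugates $\rho'$ of $\rho$ form a manifold of dimension $a^2-\sum n_\pi^2$, and the spaces $H_{\rho'}^m$ form a vector bundle of rank $mk_\rho$ over it. An encoder $\Phi'\in H_{\rho'}^m$ determines $\rho'$ through the locally smooth formula $\rho'(g)=\Phi'(gx)\Phi'(x)^\dagger$. So the equivariant solutions of type $\rho$ are an embedded copy of a nonempty open subset of this bundle.

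(ii) If $n_\pi=0$, then $Y_\pi=0$. Otherwise we use Section~\ref{sec:rank} with $W=W_\pi$, $d=d_\pi$, $r=n_\pi$ and $n=1$. Permute the rows of $Y_\pi$ so that $E_\pi(x_0)$ projects isomorphically onto the first $r$ coordinates. By (b), the blocks of $Y_\pi^{\up}(x_0)$ span $\C^{r\times d}$, so $Y_\pi$ is regular. Its $(r+1)$-minors vanish on $\X_\Phi$ and hence in $K$. Thus $Y_\pi\in J_1^0$.

If $Y_\pi$ is not twisted, then by \eqref{eq:B} the space $E_\pi(x)$ is the graph of a constant matrix. If this holds for all $\pi$, then $\rho_x$ is constant, because the spaces $E_\pi(x)$ determine it. So for a non-equivariant solution, some $Y_\pi$ lies in $J_1^1$. There are finitely many choices of this $\pi$ and of the row permutations. By Proposition~\ref{prop:jets}, the non-equivariant solutions of type $\rho$ lie in a complex algebraic set of dimension at most
\[
\sum\nolimits_\pi\big(mn_\pi w_\pi+n_\pi(ad_\pi-n_\pi)\big)-(m-a)=D_\rho-(m-a).
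\]
The real points of a complex algebraic set have real dimension at most its complex dimension.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gibbs}}

From now on $\G$ is a torus. Then $d_\chi=1$ for every character $\chi$, and $\Phi(gx)=\sum_\chi\chi(g)Y_\chi(x)$. There are finitely many decodable types, because each of their characters occurs in $U$.

\begin{lemma}\label{lem:decodable}
The type of every solution in $\Omega_\kappa$ is decodable. If $m\ge a+2\dim\X$ and $\kappa$ is small enough, then the interior of $\Omega_\kappa$ contains a fully equivariant solution of every decodable type.
\end{lemma}

\begin{proof}
Let $\Phi\in\Omega_\kappa$ be a solution of type $\rho$. Since $\X_\Phi=\X$, the proof of Theorem~\ref{thm:dim}(i) shows that $\Phi_\rho$ has rank $a$ everywhere. The entries of $\Phi$ lie in $\bigoplus_{n_\chi>0}W_\chi$, which by (a) is spanned by the entries of $\Phi_\rho$. So $\Phi$ is a linear function of $\Phi_\rho$, and $\Phi_\rho$ has a Lipschitz inverse as well.

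The second claim is Whitney's general position argument. Let $\rho$ be decodable. In $H_\rho^m$, a drop of rank at a given point has codimension $m-a+1>\dim\X$. Identifying two given points has codimension at least $m>2\dim\X$, and so does annihilating a given unit tangent vector. Hence almost every element of $H_\rho^m$ has rank $a$ everywhere and is an embedding. As $\X$ is compact, such an element is interior to $\Omega_\kappa$ for small $\kappa$.
\end{proof}

Fix a type $\rho$. For all $\chi$, consider the $(n_\chi+1)$-minors of $Y_\chi$. As functions of $x$, they lie in a fixed finite-dimensional space. Let $p_1,p_2,\dots$ be their coordinates in an $L^2(\mu)$-orthonormal basis of that space. These are polynomials in $\Phi$. The next lemma shows that the loss controls them with no loss of exponent.

\begin{lemma}\label{lem:coercive}
Let $\Phi_0\in\Omega_\kappa$ be a solution of type $\rho$. There is a constant $C$ such that $\sum_i|p_i(\Phi)|^2\le C\cL(\Phi)$ for all $\Phi$ near $\Phi_0$.
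\end{lemma}

\begin{proof}
Let $\mathcal T$ be the space of trigonometric polynomials $F:\G\to\R^{a\times m}$ whose frequencies occur in $U$. For $F$ of full rank, put
\[
\mathcal E(F)(g,h)=F(g^2h)-F(gh)F(h)^\dagger F(gh).
\]
With $\Phi^x(g)=\Phi(gx)$, the invariance of $\mu$ gives $\cL(\Phi)=\int\|\mathcal E(\Phi^x)\|_{L^2}^2\,d\mu(x)$.

Let $\mathcal N\subset\mathcal T$ be the manifold on which the Fourier coefficient at each $\chi$ has rank $n_\chi$. Fix $x$ and write $F=\Phi_0^x=\sigma(\cdot)Z$, where $\sigma=\rho_x$ and $Z=\Phi_0(x)$. For an element of $\mathcal N$ near $F$, the column spaces of its Fourier coefficients decompose $\C^a$. That element therefore has the form $\sigma'(\cdot)Z'$ for a representation $\sigma'$, and $\mathcal E$ vanishes on it.

We claim that the kernel of the derivative of $\mathcal E$ at $F$ is tangent to $\mathcal N$. Write a variation as $\dot F(h)=\sigma(h)\zeta(h)$. For $A$ of full row rank, the derivative of $A^\dagger$ is
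\[
-A^\dagger\dot AA^\dagger+(I-A^\dagger A)\dot A^{\rm T}(AA^{\rm T})^{-1}.
\]
For $A=F(h)$, multiplication on the left by $F(gh)$ annihilates the second term. So the derivative of $\mathcal E$ vanishes on $\dot F$ exactly when
\[
\zeta(g^2h)-\zeta(gh)=\sigma(g)^{-1}\big(\zeta(gh)-\zeta(h)\big)Z^\dagger\sigma(g)Z .
\]
Take the Fourier coefficient in $h$ at a nontrivial character $\psi$. Divide by $\psi(g)-1$, which is nonzero for a dense set of $g$. This gives $\psi(g)\sigma(g)\zeta_\psi=\zeta_\psi Z^\dagger\sigma(g)Z$. Summing over $\psi$, we find
\[
\dot F(g)=\sigma(g)\bar\zeta+\Gamma\sigma(g)Z,
\]
where $\bar\zeta$ is the mean of $\zeta$ and $\Gamma=\sum_\psi\zeta_\psi Z^\dagger$ is real. This is the velocity at $t=0$ of the curve $(I+t\Gamma)\sigma(\cdot)(Z+t\bar\zeta)$ in $\mathcal N$, which proves the claim.

The smooth map $\mathcal E$ thus vanishes on $\mathcal N$ near $F$, and its derivative is injective in the normal directions. Hence $\operatorname{dist}(F',\mathcal N)\le C\|\mathcal E(F')\|_{L^2}$ for $F'$ near $F$. The $(n_\chi+1)$-minors of the Fourier coefficients vanish on $\mathcal N$ and are locally Lipschitz, so they obey a bound of the same form. The set $\{\Phi_0^x:x\in\X\}$ is compact, so one constant works on a neighborhood of it. Squaring and integrating over $x$ proves the lemma.
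\end{proof}

We use the following result \cite[Corollary 0.2 and Proposition 1.5]{mustata}. Let $\mathcal Y$ be a proper closed subscheme of a smooth complex variety of dimension $p$. Let $\mathcal Y_{n-1}$ be the scheme of its $\C[\epsilon]/(\epsilon^n)$-valued points. Then its log canonical threshold is
\begin{equation}\label{eq:mustata}
p-\sup_{n\ge1}\frac{\dim\mathcal Y_{n-1}}{n}=\min_i\frac{b_i+1}{a_i},
\end{equation}
where $a_i$ and $b_i$ are the orders of the ideal of $\mathcal Y$ and of the Jacobian along the divisors of any log resolution.

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Let $p=am\dim U$. The Gaussian factor in $\nu_{m,\beta}$ is bounded above and below on $\Omega_\kappa$, so we may ignore it. We absorb $m/2$ into $\beta$.

\emph{Total mass.}
Let $\rho$ be decodable. By Lemma~\ref{lem:decodable} and Theorem~\ref{thm:dim}(i), the interior of $\Omega_\kappa$ contains a piece of a $D_\rho$-dimensional manifold of solutions. The loss is smooth and nonnegative, so $\beta\cL$ is bounded on the tube of radius $\beta^{-1/2}$ around that piece. Hence, for large $\beta$,
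\begin{equation}\label{eq:lower}
\int_{\Omega_\kappa}e^{-\beta\cL}\,d\Phi\ge C^{-1}\beta^{-(p-D_\rho)/2}.
\end{equation}

\emph{Mass near a non-equivariant solution.}
Let $\Phi_0\in\Omega_\kappa$ be such a solution, of type $\rho$. Permute rows as in the proof of Theorem~\ref{thm:dim}(ii). Then $\Phi_0$ lies in the Zariski-open set $\mathcal O\subset\C^p$ on which all $Y_\chi$ with $n_\chi>0$ are regular and one specified $Y_\chi$ is twisted. Let $\mathcal Y\subset\mathcal O$ be the scheme defined by the $p_i$. The points of $\mathcal Y_{n-1}$ form the product of one set $J^1_n$ with the sets $J_n^0$ of the other characters of $\rho$. Since $m\ge2a$, Proposition~\ref{prop:jets} gives $\dim\mathcal Y_{n-1}\le n(D_\rho-m+a)$. The number in \eqref{eq:mustata} is therefore at least
\[
\lambda=p-D_\rho+m-a .
\]

The ideal of the $p_i$ is stable under complex conjugation, because conjugate characters have equal multiplicities in $\rho$. By Hironaka's theorem it has a log resolution defined over $\R$ (compare \cite{saito}). The real fiber over $\Phi_0$ is compact. Near each of its points there are real coordinates in which $(\sum|p_i|^2)^{1/2}$ is comparable to $\prod|y_i|^{a_i}$ and the Jacobian is comparable to $\prod|y_i|^{b_i}$, with $b_i+1\ge\lambda a_i$. So $(\sum|p_i|^2)^{-\ell/2}$ is integrable near $\Phi_0$ for every $0<\ell<\lambda$. By Lemma~\ref{lem:coercive}, so is $\cL^{-\ell/2}$.

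Since $e^{-\beta\cL}\le C_\ell(\beta\cL)^{-\ell/2}$, the integral of $e^{-\beta\cL}$ over a neighborhood of $\Phi_0$ is $O(\beta^{-\ell/2})$. The type $\rho$ is decodable by Lemma~\ref{lem:decodable}. Dividing by \eqref{eq:lower} and letting $\ell\to\lambda$ shows that this neighborhood has probability at most $\beta^{-(m-a)/2+o(1)}$.

\emph{Covering.}
The set $\Omega_\kappa\cap\{\cL_{\rm equiv}\ge\delta\}$ is compact. Each of its points is either a non-equivariant solution or has positive loss. In the second case, a neighborhood has exponentially small probability by \eqref{eq:lower}. A finite cover proves the bound.

\emph{Finite samples.}
Multiply the residual in \eqref{eq:loss} by $\det(\Phi(x)\Phi(x)^{\rm T})$, which is bounded above and below on $\Omega_\kappa$. The entries of the result lie in the span $\mathcal V$ of the products of $2a+1$ functions $f(g^tx)$, with $f\in U$ and $t\in\{0,1,2\}$. This is a finite-dimensional space of analytic functions on $\G\times\X$. Put $N_0=\dim\mathcal V$.

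As long as some nonzero element of $\mathcal V$ vanishes at all samples drawn so far, the next sample almost surely lowers the dimension of the space of such elements. So for $N\ge N_0$ the empirical seminorm is almost surely a norm on $\mathcal V$. The empirical loss then lies between two positive multiples of $\cL$ on $\Omega_\kappa$, and all the estimates above remain valid.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:wide} and Corollary~\ref{cor:dis}}

Let $V=U^a$ and $v=\dim V$. To a transition field $M$ we associate the positive semidefinite operator $Q_M$ on $V$ given by
\[
\langle\phi,Q_M\phi\rangle=\mathbb E_{g,x}\|\phi(g^2x)-M(g,x)\phi(gx)\|^2 .
\]
For $M(g,x)=\rho(g)$ we write $Q_\rho$. Its kernel is $H_\rho$. We write $\det'$ for the product of the nonzero eigenvalues.

\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item[(i)] If $\Phi\in\Omega_\kappa$ is a solution of type $\rho$, then $\dim\ker Q_{M^*}\le k_\rho$. Equality implies that $\Phi$ is fully equivariant.
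\item[(ii)] Within a decodable type, $\det'Q_\rho$ is minimized exactly by the orthogonal representations.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The kernel consists of the $\phi$ with $\phi(gx)=\rho_x(g)\phi(x)$ for all $g$ and $x$. For $n_\chi>0$, let $B_\chi$ be the matrix \eqref{eq:B} of $Y_\chi$. By \eqref{eq:fourier}, the complexified kernel embeds in $\bigoplus_\chi H(B_\chi)$. This space has dimension $k_\rho-\sum_\chi c(B_\chi)$. If equality holds, then no $Y_\chi$ is twisted, by \eqref{eq:czero}.

(ii) Choose an orthonormal basis $(f_l)$ of $U\otimes\C$, with $f_l\in W_{\chi_l}$, that is also orthogonal in $L^2(\mu)$. Then $Q_\rho=\bigoplus_l\|f_l\|_{L^2}^2\,Q_{\chi_l}$, where
\[
\langle u,Q_\chi u\rangle=\int\|\chi(g)u-\rho(g)u\|^2\,dg\qquad(u\in\C^a).
\]
The kernel of $Q_\chi$ is the weight space $E_\chi$. The vector $\int\overline{\chi(g)}\rho(g)u\,dg$ lies in $E_\chi$, so the cross term vanishes for $u\perp E_\chi$. For such $u$,
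\[
\langle u,Q_\chi u\rangle=\|u\|^2+\int\|\rho(g)u\|^2dg\ \ge\ \|u\|^2+\int\|\tilde\rho(g)u\|^2dg,
\]
where $\tilde\rho(g)$ is the compression of $\rho(g)$ to $E_\chi^\perp$. This compression is the quotient representation on $\C^a/E_\chi$, so $|\det\tilde\rho|=1$. By concavity of $\log\det$, the matrix $\int\tilde\rho^*\tilde\rho\,dg$ has determinant at least $1$. Applying $1+t\ge2\sqrt t$ to its eigenvalues gives
\[
\det{}'Q_\chi\ge2^{a-n_\chi}.
\]
Equality holds for every $\chi$ if $\rho$ is orthogonal. Conversely, equality forces $\|\rho(g)u\|=\|\tilde\rho(g)u\|$ on $E_\chi^\perp$, so $E_\chi^\perp$ is invariant. If this happens for all weights of $\rho$, then the weight spaces are mutually orthogonal and $\rho$ is orthogonal. All weights of $\rho$ occur among the $\chi_l$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
\emph{Step 1: the covariance of the columns.}
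Let $\Sigma=\sum_j\phi_j\otimes\phi_j$, an operator on $V$, where the $\phi_j$ are the columns of $\Phi$. Each matrix $\Phi(x)\Phi(y)^{\rm T}$ is a linear function of $\Sigma$. Hence $M^*$, $\cL$ and the constraints of $\Omega_\kappa$ depend only on $\Sigma$, in a way that does not involve $m$. The constraints define a compact set $\mathcal C$ of positive semidefinite operators, on which $M^*$ is a Lipschitz function of $\Sigma$, uniformly in $(g,x)$. Write $Q_\Sigma=Q_{M^*}$, so that $\cL=\tr(Q_\Sigma\Sigma)$. Define
\begin{equation}\label{eq:free}
\mathcal F_\beta(\Sigma)=\tr\big((I+\beta Q_\Sigma)\Sigma\big)-\log\det\Sigma\ \ge\ v+\log\det(I+\beta Q_\Sigma).
\end{equation}
The inequality is $t-\log t\ge1$, applied to the eigenvalues of $(I+\beta Q_\Sigma)\Sigma$.

For $m>v+1$, Lebesgue measure on the encoders pushes forward to a multiple of the Wishart measure $(\det\Sigma)^{(m-v-1)/2}d\Sigma$. So the density of $\Sigma$ on $\mathcal C$ is proportional to $\exp(-\frac{m-v-1}2\mathcal F_\beta)$ times a positive continuous function that does not depend on $m$. Consequently, for every interior point $\Sigma'$ of $\mathcal C$, the event $\mathcal F_\beta(\Sigma)>\mathcal F_\beta(\Sigma')+1/\beta$ has exponentially small probability as $m\to\infty$.

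\emph{Step 2: competitors.}
Fix one orthogonal representation $\sigma$ of each decodable type. Let $P$ be the orthogonal projection onto $H_\sigma$. It is the covariance of $\Phi_\sigma$ for an orthonormal basis. Put $\Sigma_\sigma=(I+\beta Q_\sigma)^{-1}$. Then $P\preceq\Sigma_\sigma\preceq I$. So for small $\kappa$, the operator $\Sigma_\sigma$ is interior to $\mathcal C$ for all $\beta$.

Since $\Sigma_\sigma=P+O(1/\beta)$, its transition field is $\sigma+O(1/\beta)$. It follows that
\[
\tr(Q_{\Sigma_\sigma}P)=O(\beta^{-2}),\qquad\tr\big(Q_{\Sigma_\sigma}(\Sigma_\sigma-P)\big)=\tr(Q_\sigma\Sigma_\sigma)+O(\beta^{-2}).
\]
Therefore
\begin{equation}\label{eq:upper}
\mathcal F_\beta(\Sigma_\sigma)=v+\log\det(I+\beta Q_\sigma)+O(1/\beta)=v+(v-k_\sigma)\log\beta+\log\det{}'Q_\sigma+o(1).
\end{equation}

\emph{Step 3: limit points.}
Let $\mathcal C_\beta$ be the set of $\Sigma\in\mathcal C$ with $\mathcal F_\beta(\Sigma)\le\min_\sigma\mathcal F_\beta(\Sigma_\sigma)+1/\beta$. By Step 1, its complement has exponentially small probability. Let $\Sigma_\beta\in\mathcal C_\beta$ converge to $\Sigma_\infty$ along a sequence $\beta\to\infty$. By compactness of $\mathcal C$, it suffices to show that the transition field of $\Sigma_\infty$ belongs to $\mathcal R$.

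We have $\beta\cL(\Sigma_\beta)+v\le\mathcal F_\beta(\Sigma_\beta)=O(\log\beta)$. So $\Sigma_\infty$ is the covariance of a solution in $\Omega_\kappa$, whose type $\rho$ is decodable. Let $k=\dim\ker Q_{\Sigma_\infty}$. By \eqref{eq:free} and the continuity of eigenvalues,
\[
\mathcal F_\beta(\Sigma_\beta)\ge v+(v-k)\log\beta+\log\det{}'Q_{\Sigma_\infty}+o(1).
\]
Comparison with \eqref{eq:upper} gives $k\ge k_\sigma$ for every decodable $\sigma$. Lemma~\ref{lem:Q}(i) gives $k\le k_\rho$. Hence $k=k_\rho$, this value is maximal among the decodable types, and the solution is fully equivariant.

Finally, take $\sigma$ of type $\rho$. Comparing the constant terms gives $\det'Q_{\Sigma_\infty}\le\det'Q_\sigma$. By Lemma~\ref{lem:Q}(ii), the representation is orthogonal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dis}]
Let $\rho$ be decodable. Since $\Phi_\rho$ is injective and the action is faithful, $\rho$ is faithful. It therefore has $s$ linearly independent weights $\chi^{(1)},\dots,\chi^{(s)}$. Their determinant is nonzero, so we can order them with $\chi^{(i)}_i\ne0$ for all $i$. Together with their negatives they account for $2s$ of the $a$ weights of $\rho$. By \eqref{eq:decay},
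\[
k_\rho\le2\sum\nolimits_iw_{e_i}+(a-2s)w_0=k_{\rho_{\rm dis}} .
\]
Equality holds only if $\chi^{(i)}=\pm e_i$ for all $i$ and the remaining weights are zero. Thus $\rho_{\rm dis}$ is the unique maximizing type.
\end{proof}

\end{document}
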